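# IDENTIFYING EDGE EXPLANATIONS IN SUMS OF UNKNOWN ANALYTIC DISTANCE KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-explainable graph models can write the odds of an edge as a sum of latent channels and report each channel's share as the explanation. A graph reveals only the sum, so another decomposition might fit equally well. We prove uniqueness within a nonparametric class where each channel multiplies two node memberships by a function, or profile, of a latent Euclidean distance. The number of channels, their dimensions and their profiles are unknown, and memberships and positions need only be measurable. We assume that each channel's positions have a density in dimension at least two, and that no two channels' positions are affinely equivalent on a set of positive measure. If the profiles are analytic, nonzero, bounded and vanish at infinity, the population's edge probabilities determine every channel, even beneath an unknown finite-rank background. No independence between channels, pure nodes or genericity is required. For other analytic profiles, positions and memberships remain identified up to similarity and scale, provided no profile is a finite combination of powers and logarithms. Counterexamples show that the dimension bound and the affine condition are needed. As consequences, we prove population identifiability of the Archetypal Compositional Edge model with at least four archetypes and a membership density. Over compact classes of bounded models, we also recover edge explanations consistently from one sparse graph whose mean degree diverges.

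## 1 INTRODUCTION

Edges in a network form for different reasons. Two people may meet because they live nearby, work in related fields or share a hobby. Each reason has its own notion of closeness, while the observed graph records only that a tie exists. Explaining an edge means undoing this superposition.

The Archetypal Compositional Edge model (ACE; Anonymous, 2026) builds such an explanation into its likelihood. Every archetype supplies a channel that combines shared membership with a latent distance, and the normalized channel values explain the edge. Its authors observe that rotating the latent coordinates changes the likelihood, and they assert that only relabelling remains ambiguous. Synthetic experiments support this assertion, but the argument does not exclude nonlinear changes of the memberships.

A larger question lies behind that claim. Even if ACE has a unique fit, an analyst who chooses another kernel, dimension or number of channels might obtain the same predictions with different explanations. The explanation would then reflect the choice of model. We ask when it is determined by the network itself.

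We answer this for sums of distance channels with unknown analytic profiles. Our contributions are fourfold. **(i)** We prove that the decomposition is unique at the population level when profiles decay, positions have densities in dimension at least two, and channels are affinely distinct. The position in one channel may even be a nonlinear function of the position in another. **(ii)** We deduce that ACE is identifiable for $K\ge4$ when memberships have a density, and that every exact competitor in our class with decaying profiles gives the same explanations. **(iii)** For compact classes of bounded models with known sparsity level, we recover the number of channels and the explanations of the observed edges from one graph, however slowly its mean degree diverges. **(iv)** We show that uniqueness can fail for one-dimensional channels, affinely related channels and power-law profiles.

## 2 RELATED WORK

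Latent distance models use a single geometry (Hoff et al., 2002), as does their compositional version AICoG (Nakis et al., 2026a). Mixed-membership and edge-partition models split edges across latent groups (Airoldi et al., 2008; Zhou, 2015). Identifying memberships typically relies on pure nodes (Mao et al., 2021) or on anchoring constraints (Nakis et al., 2026b). Recent results treat multilayer networks with observed layers (Park & Arroyo, 2026) and the weights of a given list of candidate mechanisms (Papamichalis & Ruane, 2026). Weighted sums of Gaussian distance kernels appear in the mixtures of maps of Cook et al. (2007). The closest recovery theorem is due to Abraham et al. (2015), who reconstruct several metrics with low distortion from an unlabelled union of small-world graphs. They assume known dimensions, nearly uniform densities and small overlap between balls of different metrics. We need none of these assumptions and identify the memberships and profiles as well. Their result concerns a growing latent space and comes with a fast algorithm, which we do not provide. Our proof eliminates unknown functions by differentiation, following Abel's method in web geometry (Pereira & Pirio, 2015). A similar elimination underlies the Darmois–Skitovich theorem and the identifiability of independent components (Comon, 1994). Locating components through complex singularities follows Fefferman (1994). Lemma A.3 contains an infinitesimal analogue of the theorem of Beckman & Quarles (1953), and the differential modules we use are standard (van der Put & Singer, 2003).

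## 3 PROPOSED FRAMEWORK

**Preliminaries.** Nodes are drawn independently from a probability space $(\Omega,\mu)$. Nodes $x,y$ are joined with probability $\Lambda(x,y)/(1+\Lambda(x,y))$, independently across pairs. A *similarity* of $\mathbb R^d$ with ratio $s>0$ is a map $v\mapsto sUv+b$ with $U$ orthogonal. A kernel has *finite rank* if it is a finite sum of products $u(x)v(y)$ of measurable functions.

**Channel models.** A channel model writes the edge odds as

$$\Lambda(x,y)=\beta(x,y)+\sum_{k=1}^K\lambda_k(x,y),\qquad \lambda_k(x,y)=a_k(x)\,a_k(y)\,\phi_k\big(\|f_k(x)-f_k(y)\|\big).\tag{1}$$

The *membership* $a_k:\Omega\to[0,\infty)$ and the *position* $f_k:\Omega\to\mathbb R^{d_k}$ are measurable, and $\Omega_k=\{a_k>0\}$ has positive measure. The *profile* $\phi_k$ is real-analytic on $(0,\infty)$. We set $\lambda_k=0$ outside $\Omega_k\times\Omega_k$. The *background* $\beta$ is any finite-rank kernel, such as a block model. The explanation of an edge is the allocation $\boldsymbol\omega=(\lambda_k/\Lambda)_{k\le K}$. Our uniqueness theorem also allows negative profiles, which describe inhibiting channels.

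**Profiles.** A *power sum* is a finite linear combination of functions $r^s(\log r)^m$, with $s\in\mathbb C$ and integers $m\ge0$. The zero function is a power sum. A profile is *decaying* if it is nonzero, bounded on $(0,\infty)$, and tends to zero at infinity. Examples include $e^{-r}$, $e^{-r^2}$, $1/(1+e^r)$, $(1+r)^{-s}$ and $1-e^{-r^{-s}}$, for $s>0$.

No decaying profile is a power sum. Indeed, a bounded power sum is a trigonometric sum in $\log r$, and such a sum tends to zero only if it vanishes.

**Admissibility.** A channel model is *admissible* if it satisfies the following conditions.

- **(A1)** For every $k$, we have $d_k\ge2$, and the law of $f_k$ on $\Omega_k$ has a Lebesgue density.
- **(A2)** For $k\ne\ell$, no invertible affine map $T$ satisfies $f_\ell=T\circ f_k$ on a positive-measure subset of $\Omega_k\cap\Omega_\ell$.
- **(A3)** No profile is a power sum.

Condition (A1) concerns one channel at a time. The joint law of the positions may be singular, and memberships may depend on positions in any way.

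**Identifiability of the channels.** The two models in the next result may have different numbers of channels, dimensions, profiles and backgrounds.

**Theorem 3.1** (Uniqueness of the channel decomposition)**.** *Suppose two admissible channel models on $(\Omega,\mu)$ satisfy $\Lambda=\widetilde\Lambda$ almost everywhere. Then $K=\widetilde K$. After relabelling, $d_k=\widetilde d_k$, and there are constants $c_k>0$ and similarities $T_k$ with ratios $s_k$ such that, almost everywhere,*

$$\widetilde a_k=c_ka_k\ \text{ on }\Omega,\qquad \widetilde f_k=T_k\circ f_k\ \text{ on }\Omega_k.$$

*Moreover, $c_k^2\widetilde\phi_k(s_kr)-\phi_k(r)$ is a power sum. If all profiles of both models are decaying, these differences vanish, and almost everywhere*

$$\widetilde\lambda_k=\lambda_k\quad(k\le K),\qquad \widetilde\beta=\beta.$$

For decaying profiles, the edge probabilities therefore determine the allocation $\boldsymbol\omega$ and the effect of removing any set of channels. The theorem holds for every admissible model, with no exceptional set of parameters (proof in Appendices A–C).

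It also applies to models defined on different Borel probability spaces. Two edge-probability kernels generate the same random graph law at every size exactly when they agree almost everywhere under some coupling of their spaces (Borgs et al., 2010; Janson, 2013). Theorem 3.1 then holds on that coupling.

**Why the channels separate.** Rigid motions of one channel preserve its distances and change those of the others. Differentiating along these motions removes the channels one at a time and leaves a differential equation for the remaining profile. If that channel has no affine partner, we show that the equation can be singular only at zero and infinity, and only mildly so. Its solutions are then power sums, contrary to (A3). Measurable positions are handled by splitting the joint parameter law into pieces carried by analytic manifolds.

## 4 RESULTS & DISCUSSION

**Identifiability of ACE.** In ACE, a node has an activity $\gamma$ and a composition $\mathbf z$ with $K$ positive parts. The model is equation 1 with $\beta=0$ and

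$$a_k=e^{\gamma}z_k,\qquad f_k=\operatorname{clr}(\mathbf z_{-k}),\qquad \phi_k(r)=e^{-r}.$$

Here $\mathbf z_{-k}$ omits part $k$, and $\operatorname{clr}$ takes logarithms and subtracts their mean. Thus $d_k=K-2$.

**Corollary 4.1** (ACE is identifiable)**.** *Let $K\ge4$ and let $\mathbf z$ have a density on the simplex, with $\gamma$ arbitrary. Every admissible model with decaying profiles and the same odds almost everywhere has the same channels, up to relabelling. If it is another ACE model satisfying these hypotheses, it has the same activities and compositions almost everywhere, up to one permutation of the archetypes.*

The corollary proves the population form of the claim made for ACE. It also shows that, within our class, no other choice of decaying kernel or latent dimension explains the same probabilities differently (proof in Appendix D).

**Recovery from one sparse graph.** Fix $L$. Call an admissible model *bounded* if $\beta=0$, $1\le K\le L$, $d_k\le L$, $a_k\in[1/L,L]$, $\|f_k\|\le L$, and its profiles are decaying and extend to positive continuous functions on $[0,\infty)$. Such a model is specified by its dimensions, its profiles and the law $\mu$ of the node parameter $\theta=(a_k,f_k)_{k\le K}$. Models converge if their dimensions eventually agree, their laws converge weakly, and their profiles converge uniformly on $[0,2L]$.

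Let $\mathcal C$ be a compact class of bounded models. One example consists of the ACE models with $K\ge4$ under fixed bounds on $K$, $|\gamma|$, $\|\operatorname{clr}\mathbf z\|$ and the density of $\operatorname{clr}\mathbf z$.

Draw $N$ nodes from a model in $\mathcal C$ and multiply all odds by a known $\rho=\rho_N\in(0,1]$. Let $\mathbf Y$ be the resulting adjacency matrix and $E$ its edge set. Choose a model in $\mathcal C$, with law $\widehat\mu$, and node parameters $\widehat\theta_i$ within the above bounds, to minimize

$$\frac1\rho\|\mathbf Y-\widehat{\mathbf P}\|_\square+d_{\rm BL}\Big(\frac1N\sum_i\delta_{\widehat\theta_i},\widehat\mu\Big),\qquad \|\mathbf A\|_\square=\frac1{N^2}\max_{I,J\subseteq[N]}\Big|\sum_{i\in I,j\in J}A_{ij}\Big|.\tag{2}$$

Here $\widehat{\mathbf P}$ holds the fitted edge probabilities and $d_{\rm BL}$ is the bounded-Lipschitz distance. The first term follows the cut-norm estimator of Borgs et al. (2021).

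**Theorem 4.2** (Consistent edge explanations)**.** *In this setting, if $N\rho_N\to\infty$, then $\mathbb P(\widehat K=K)\to1$ and*

$$\min_{\pi\in S_K}\ \frac1{|E|}\sum_{\{i,j\}\in E}\ \sum_{k=1}^K\big|\widehat\omega_{\pi(k)}(i,j)-\omega_k(i,j)\big|\longrightarrow0\quad\text{in probability}.$$

The mean degree has order $N\rho_N$ and may grow arbitrarily slowly. The error is measured on the observed edges, which are the ones a user asks to have explained (proof in Appendix D).

**Where uniqueness fails.** Each admissibility condition excludes an actual ambiguity (proof in Appendix E).

**Proposition 4.3** (Counterexamples)**.**

*(a) If $d_k=1$ is allowed in (A1), two models with profile $e^{-r}$ can have equal odds and different sets of channels.*

*(b) If (A2) excludes only similarities, the same can happen with profile $e^{-r^2}$.*

*(c) A channel satisfying (A1), with position $f$ and a power-sum profile, is a finite sum of possibly negative channels with position $f/\|f\|^2$. For the profile $r^{-s}$, one positive channel suffices.*

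## 5 CONCLUSION & LIMITATIONS

Among admissible models with decaying profiles, equal predictions imply equal explanations. The number of channels and their kernels can therefore be treated as unknown without losing identifiability. Our uniqueness theorem concerns populations, Euclidean channels and analytic profiles. It does not cover hard distance thresholds, ACE with $K=3$, or exact uniqueness on a fixed finite node set. The sparse-graph result assumes a correctly specified compact class, and it gives neither a rate nor an efficient algorithm.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been refereed or machine-checked.

## A LOCAL GEOMETRY OF A CHANNEL

**Setting.** Let $X,Y$ be real-analytic manifolds with base points $x_0,y_0$. We work with germs at these points, extended to complex arguments. Let $\mathcal M_X,\mathcal M_Y$ be the fields of meromorphic germs, and put

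$$R=\mathcal M_X\otimes_{\mathbb C}\mathcal M_Y,\qquad F=\operatorname{Frac}R.$$

Thus $R$ is the ring of finite-rank meromorphic germs on $X\times Y$. A *derivation* is an $F$-linear combination of coordinate derivatives. It is *split* if it is the sum of a meromorphic vector field on $X$ and one on $Y$. The form $\langle\cdot,\cdot\rangle$ is complex bilinear, and a vector $\nu$ is *null* if $\langle\nu,\nu\rangle=0$.

A *geometry* is a function

$$Q=\langle n,n\rangle,\qquad n=f(x)-g(y),$$

where $f,g$ are real-analytic submersions to $\mathbb R^d$, $d\ge2$, and $Q_0=Q(x_0,y_0)>0$. In Appendices A and B, subscripts on $f,g,n$ denote coordinates. We complete $f$ to coordinates $(f,\zeta)$ on $X$. The derivations $\partial_\zeta$ and $J_{ij}=n_i\partial_{f_j}-n_j\partial_{f_i}$ kill $Q$.

**Lemma A.1** (Functions of the distance)**.** *If meromorphic germs $\psi_1,\dots,\psi_m$ at $Q_0$ are linearly independent over $\mathbb C(t)$, then the $\psi_j(Q)$ are linearly independent over $F$. Every $h\in F$ with $dh\wedge dQ=0$ lies in $\mathbb C(Q)$.*

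*Proof.* Suppose $\sum_jH_j\psi_j(Q)=0$ with $H_j\in F$ and $H_1\ne0$. Clear denominators, so that each $H_j$ is a finite sum of products of holomorphic functions. Move the base point slightly so that $H_1$ is nonzero there and the $\psi_j$ are holomorphic. A relation obtained at the new point continues analytically to the old one.

Let $n_0=f(x_0)-g(y_0)$. Null vectors span $\mathbb C^d$, so some null $\nu$ has $2\langle\nu,n_0\rangle=1$. The vectors $\nu,n_0$ are independent because $n_0$ is not null. The implicit function theorem gives a curve $y(\sigma)$ with $y(1)=y_0$ on which $n(\sigma)=f(x_0)-g(y(\sigma))$ satisfies

$$\langle n(\sigma),n(\sigma)\rangle=Q_0,\qquad 2\langle\nu,n(\sigma)\rangle=\sigma.$$

Choose a curve $x(\tau)$ through $x_0$ with $f(x(\tau))=f(x_0)+\tau\nu$. On these curves,

$$\sum_jH_j(\tau,\sigma)\,\psi_j(Q_0+\tau\sigma)=0.\tag{3}$$

Take a $\mathbb C(\sigma)$-linear map from meromorphic germs in $\sigma$ to $\mathbb C(\sigma)$ that does not kill $H_1(0,\sigma)$. Apply it to each coefficient in $\tau$, and clear denominators. Since $\psi_j(Q_0+\tau\sigma)\in\mathbb C[\sigma][[\tau]]$ and the $H_j$ have finite rank, equation 3 now holds with $H_j\in\mathbb C[[\tau]][\sigma]$ and $H_1\neq0$.

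Collect the monomials $\tau^i\sigma^{i'}$ with $i-i'=e$, for a value $e$ occurring in $H_1$. Each $H_j$ contributes $\tau^ep_j(\tau\sigma)$ with $p_j$ a polynomial. Hence $\sum_jp_j(t)\psi_j(Q_0+t)=0$ with $p_1\ne0$, a contradiction.

For the second claim, write $h=\psi(Q)$ near a point where $h$ is holomorphic. Then $1$ and $\psi(Q)$ are dependent over $F$, so $\psi$ is rational. □

For $q\in\mathbb C$, a *prime at level $q$* is a prime of $R$ minimal over $(Q-q)$.

**Lemma A.2** (Level sets)**.** *The ideal $(Q-q)$ is proper and radical. For each prime $\mathfrak p$ at level $q$, the ring $O=R_{\mathfrak p}$ is a discrete valuation ring with uniformizer $Q-q$. The intersection of $\mathfrak p$ with either polynomial ring $\mathcal M_X[n]$ or $\mathcal M_Y[n]$ is generated by an irreducible factor of $\langle n,n\rangle-q$.*

*Proof.* The ring $R$ is the directed union of the rings $R'=\mathbb K\otimes\mathbb K'$, over finitely generated subfields $\mathbb K\supseteq\mathbb C(f)$ and $\mathbb K'\supseteq\mathbb C(g)$. It is free over each of them. The polynomial $Q-q$ is not a product $p(f)p'(g)$. It is therefore not a unit in $\mathbb C(f)\otimes\mathbb C(g)$, and hence not in $R$.

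In characteristic zero, each $R'$ is a localization of a smooth $\mathbb C[f,g]$-algebra. Since $Q-q$ is squarefree, $R'/(Q-q)$ is reduced. By going-down for flat extensions, $\mathfrak p\cap R'$ is minimal over $(Q-q)$. The localization of $R'$ there is thus a Noetherian local domain with maximal ideal $(Q-q)$. Taking unions proves that $(Q-q)$ is radical and that $O$ is as stated. The last claim follows from going-down, since $R$ is flat over $\mathcal M_X[g]=\mathcal M_X[n]$ and over $\mathcal M_Y[f]=\mathcal M_Y[n]$. □

We record three consequences.

- Derivations with coefficients in $R$ preserve $O$. If they kill $Q$, they also preserve $\mathfrak p=(Q-q)O\cap R$.
- Some $n_i$ lies outside $\mathfrak p$. Then $D_0=(2n_i)^{-1}\partial_{f_i}$ preserves $O$ and satisfies $D_0Q=1$.
- Call $H\in R$ *nondegenerate* if it lies in no prime at a nonzero level. Since $\langle n,n\rangle-q$ is irreducible for $q\ne0$, every nonzero polynomial of degree at most one in $\mathcal M_X[n]$ or $\mathcal M_Y[n]$ is nondegenerate. So is its product with a unit.

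**Lemma A.3** (Separating two geometries)**.** *Let $Q,\widetilde Q$ be geometries.*

*(a) If $dQ\wedge d\widetilde Q=0$, then $\widetilde f=T\circ f$ and $\widetilde g=T\circ g$ for one similarity $T$.*

*(b) Otherwise, some split derivation $V$ has $V\widetilde Q=0$ and $VQ$ nondegenerate.*

*Proof.* (a) By Lemma A.1, each geometry is a rational function of the other, so the relation is fractional linear. No $Q-q$ is a unit of $R$, so $\widetilde Q=cQ+c'$ with $c\ne0$. Mixed derivatives give $d\widetilde f(x)^\top d\widetilde g(y)=c\,df(x)^\top dg(y)$. All four maps are submersions. Hence $\widetilde f=A_1f+b_1$ and $\widetilde g=A_2g+b_2$ with $A_1,A_2$ invertible. Comparing coefficients in $\widetilde Q=cQ+c'$ gives $A_1^\top A_1=A_1^\top A_2=cI$ and $b_1=b_2$, which proves (a).

(b) The derivations killing $\widetilde Q$ are spanned over $F$ by split ones: derivatives along the fibres of $\widetilde f$ and $\widetilde g$, and simultaneous infinitesimal rigid motions of $(\widetilde f,\widetilde g)$. Thus some split $V$ has $V\widetilde Q=0$ and $VQ\ne0$. Suppose $VQ$ lies in a prime $\mathfrak p$ at level $q\ne0$. With $\xi=Vf\in\mathcal M_X^d$ and $\eta=Vg\in\mathcal M_Y^d$, this means

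$$\langle\xi-\eta,n\rangle\in\mathfrak p.\tag{4}$$

Applying $\partial_\zeta$ gives $\langle\partial_\zeta\xi,n\rangle\in\mathfrak p$, so $\partial_\zeta\xi=0$. Let $\Xi=\partial\xi/\partial f$ and $\Delta=\sum_{i<j}J_{ij}^2$. Direct calculation gives

$$\Delta n=-(d-1)n,\qquad \sum_{i<j}(J_{ij}n)(J_{ij}n)^\top=\langle n,n\rangle I-nn^\top.$$

Applying $\Delta+d-1$ to equation 4 removes $\eta$ and yields

$$2\langle n,n\rangle\operatorname{tr}\Xi-(d+1)\,n^\top\Xi n+C(n)\in\mathfrak p\cap\mathcal M_X[n],$$

where $C$ is a cubic form. This ideal is generated by $\langle n,n\rangle-q$ and is invariant under $n\mapsto-n$. It therefore contains the quadratic part, which must vanish because $q\ne0$. Thus $(d+1)(\Xi+\Xi^\top)=4(\operatorname{tr}\Xi)I$. Taking traces gives $\operatorname{tr}\Xi=0$, since $d\ne1$, so $\Xi$ is skew.

A vector field with skew Jacobian is affine, so $\xi=\Xi f+b$ with $\Xi$ and $b$ constant. Then $VQ=2\langle\Xi g+b-\eta,n\rangle$ is a nonzero linear form in $\mathcal M_Y[n]$. It is nondegenerate, which contradicts $VQ\in\mathfrak p$. □

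## B LOCAL INDEPENDENCE OF CHANNELS

Call $\widetilde Q$ *dual* to $Q$ if $\widetilde f=A_1f+b_1$ and $\widetilde g=A_2g+b_2$, where $A_1,A_2$ are invertible and $A_2^\top A_1$ is a multiple of the identity. By Lemma A.3(a), part (b) of that lemma applies to every geometry not dual to $Q$.

**Theorem B.1** (Only power sums can be cancelled)**.** *Let $Q_1,\dots,Q_m$ be geometries, possibly repeated, none of which is dual to $Q$. Suppose analytic germs $\psi,\psi_1,\dots,\psi_m$ satisfy*

$$H\,\psi(Q)=H_0+\sum_{\ell=1}^mH_\ell\,\psi_\ell(Q_\ell),\tag{5}$$

*where $H,H_0,\dots,H_m\in R$ and $H$ is nondegenerate. Then $\psi$ is a power sum.*

**Differential modules.** A *module* is a $\mathbb C(t)$-vector space $S$ with an additive operator $\partial$ satisfying $\partial(hs)=h's+h\,\partial s$. It is *simple* if it has no nonzero proper submodule, and *trivial* if it has a basis killed by $\partial$. Substituting $t=Q$ gives $S_Q=F\otimes_{\mathbb C(t)}S$. A derivation $D$ acts on $S_Q$ through the Leibniz rule and $Ds=(DQ)\,\partial s$ for $s\in S$.

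Let $\mathcal O_q\subset\mathbb C(t)$ be the local ring at $q\in\mathbb C\cup\{\infty\}$. A *lattice* over a ring is the span of a basis over that ring. A finite-dimensional module is *smooth* at $q\in\mathbb C$ if it has a $\partial$-stable $\mathcal O_q$-lattice. It is *Fuchsian* at $q\in\{0,\infty\}$ if it has a $t\partial$-stable $\mathcal O_q$-lattice. Multiplying a lattice by a power of $t$ preserves $t\partial$-stability. By enlarging the lattice of a submodule in this way, one sees that extensions of Fuchsian modules are Fuchsian.

We use the following *transfer rule*. Let $O$ be a discrete valuation ring whose fraction field $F'$ contains $\mathbb C(Q)$, with $O\cap\mathbb C(Q)=\mathcal O_q$. Suppose $D$ preserves $O$ and an $O$-lattice of $F'\otimes S$. Intersecting this lattice with $S$ gives an $\mathcal O_q$-lattice. It is $\partial$-stable if $DQ=1$, and $t\partial$-stable if $DQ=Q$.

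*Proof of Theorem B.1.*

**Step 1: eliminating the other channels.** Fix $q\ne0$, a prime at level $q$, and its ring $O$. For each $\ell\ge1$, Lemma A.3(b) gives a derivation $D_\ell=V/(VQ)$ that preserves $O$ and satisfies $D_\ell Q_\ell=0$ and $D_\ell Q=1$. Divide equation 5 by $H$, which is a unit of $O$.

For any $J$, the $O$-module $\sum_{j\le J}O\,\psi_\ell^{(j)}(Q_\ell)$ is Noetherian and $D_\ell$-stable. Each of its elements is therefore killed by a monic polynomial in $D_\ell$ with coefficients in $O$. The same holds for $O$ and $D_0$. Apply such operators successively to remove the terms on the right. The remaining terms keep their form, with larger $J$, and the highest derivative of $\psi$ keeps coefficient one. We obtain

$$\psi^{(r)}(Q)+\sum_{j<r}h_j\psi^{(j)}(Q)=0,\qquad h_j\in O.$$

Repeated application of $D_0$ shows that the $O$-span of all $\psi^{(j)}(Q)$ is finitely generated.

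Let $M$ be the $\mathbb C(t)$-span of the derivatives of $\psi$. By Lemma A.1, $M$ is finite-dimensional and $M_Q$ is the $F$-span of the $\psi^{(j)}(Q)$. In a fixed basis of $M$, the coordinates of the $\psi^{(j)}$ thus have poles at $q$ of order bounded independently of $j$.

Steps 2–5 show that every simple subquotient $S$ of $M$ is Fuchsian at $0$ and $\infty$. This is clear if $S$ is trivial, so assume it is not.

**Step 2: reduction to two geometries.** For any module $W$, an $F$-subspace of $W_Q$ stable under all derivations has the form $W'_Q$ for a submodule $W'$. To see this, fix a basis of $W$. The subspace is spanned by its vectors of minimal support, normalized to have one coordinate equal to one. A derivation killing $Q$ acts coordinatewise and reduces the support, so it kills these vectors. By Lemma A.1 they lie in $W$, which proves the claim. Likewise, a vector killed by all derivations lies in $W$. These statements hold for every geometry.

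In particular, $S_Q$ is simple and is not isomorphic to $F$. By equation 5, it is a subquotient of $F\oplus\bigoplus_\ell(W_\ell)_{Q_\ell}$, where $W_\ell$ is the module generated by $\psi_\ell$. A simple subquotient of a finite direct sum is a subquotient of one summand. Hence

$$S_Q\cong\widetilde S_{\widetilde Q}\tag{6}$$

for some $\widetilde Q=Q_\ell$ and some finite-dimensional, simple, nontrivial module $\widetilde S$. Steps 3–5 use only equation 6 and the fact that $Q,\widetilde Q$ are not dual. These data are symmetric in the two geometries, and also in $X$ and $Y$.

A derivation killing $\widetilde Q$ kills any basis of $\widetilde S$. Applying the transfer rule to $D_\ell$ shows that $S$ is smooth at every $q\in\mathbb C\setminus\{0\}$. By symmetry, so is $\widetilde S$.

**Step 3: sending one endpoint to infinity.** Choose a finitely generated field $\mathbb K\subset\mathcal M_X$ containing $f,\widetilde f$ such that equation 6 is defined over $F_0=\operatorname{Frac}(\mathbb K\otimes\mathcal M_Y)$. For every nonzero $\nu\in\mathbb C^d$, there is an embedding $\mathbb K\to\mathbb C((\varepsilon))$ with

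$$f=\varepsilon^{-e}\nu+O(1),\qquad e\ge1.$$

Indeed, extend $f$ to a transcendence basis. Send that basis to power series in $\tau$ that are algebraically independent over $\mathbb C(\tau)$, and add $\nu/\tau$ to the image of $f$. Puiseux's theorem extends this map to $\mathbb K$, with $\tau=\varepsilon^e$.

This embeds $F_0$ in $\mathcal M_Y((\varepsilon))$, compatibly with derivatives in $y$. Put $\widehat O=\mathcal M_Y[[\varepsilon]]$, and call an $\widehat O$-combination of these derivatives *integral*. After extension of scalars, equation 6 commutes with integral derivations. Moreover,

$$d_yQ=-2\varepsilon^{-e}\big(\langle\nu,dg\rangle+O(\varepsilon)\big).\tag{7}$$

Thus $Q$ has a pole, and $\widehat O\cap\mathbb C(Q)=\mathcal O_\infty$. If $\nu$ is null, then $\varepsilon^eQ\in\widehat O$.

We will use a fact of linear algebra over a local ring. If two covectors are independent modulo the maximal ideal, their values on a vector can be prescribed arbitrarily.

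**Step 4: the case of a singularity at zero.** Let $\mathfrak p$ be a prime of $Q$ at level zero, with ring $O$. Suppose that $\widetilde Q\notin\mathfrak p$ or that $\widetilde S$ is smooth at zero. Then $O\cap\mathbb C(\widetilde Q)$ is either the whole field or the local ring of a point where $\widetilde S$ is smooth. A suitable basis of $\widetilde S$ therefore spans a $D_0$-stable $O$-lattice, and $S$ is smooth at zero by the transfer rule. By symmetry, $S$ is smooth at zero exactly when $\widetilde S$ is.

Assume neither is. The preceding argument shows that $\widetilde Q$ lies in every prime minimal over $(Q)$, and conversely. Both ideals are radical, so $\widetilde Q/Q$ is a unit of $R$. A nowhere vanishing regular function on a product of irreducible complex varieties is a product of such functions on the factors (Rosenlicht, 1961). Applying this to finitely generated subrings gives

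$$\widetilde Q=u(x)v(y)\,Q.$$

The ratio is real-analytic and positive, so we may take $u,v$ real. They are not both constant, by Lemma A.3(a). Exchanging $X$ and $Y$ if needed, assume $dv\ne0$.

Over any extension field of $\mathcal M_Y$, the covector $dv$ is independent of $\langle\nu,dg\rangle$ for every nonzero null vector $\nu$. Otherwise $v$ would depend only on $g$ and satisfy $\sum_i(\partial v/\partial g_i)^2=0$, which is impossible for a nonconstant real function.

Modulo $\mathfrak p$, the vector $n$ is nonzero and null. Hence some derivation $D$ in $y$, with coefficients in $O$, satisfies

$$Dv=-v,\qquad DQ=Q.\tag{8}$$

Since $d_y\widetilde Q/\widetilde Q=dv/v+d_yQ/Q$, it kills $\widetilde Q$ and any basis of $\widetilde S$. The transfer rule shows that $S$ is Fuchsian at zero.

Now take a null $\nu$ in Step 3. By equation 7 and $\varepsilon^eQ\in\widehat O$, equation 8 has an integral solution. The same argument shows that $S$ is Fuchsian at infinity.

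**Step 5: the remaining case is impossible.** Suppose $S$ and $\widetilde S$ are smooth on all of $\mathbb C$. Each then has a $\partial$-stable $\mathbb C[t]$-lattice. To construct it, fix a basis and multiply it by a polynomial, so that it lies in a stable local lattice at each pole of the original matrix of $\partial$. All derivatives of the resulting vectors have a common denominator, and their $\mathbb C[t]$-span is the required lattice.

Since $S$ is simple and nontrivial, $\partial$ is injective on $S$. For nonzero $s$ in this lattice, every $\partial^js$ is a nonzero vector of polynomials. Fix any $\nu\ne0$ in Step 3. Because $Q$ has a pole, these vectors do not tend to zero $\varepsilon$-adically. This implies:

$(\star)$ *If an integral derivation $D$ preserves an $\widehat O$-lattice, then $DQ\in\widehat O$.*

Otherwise $D/(DQ)$ would send $\varepsilon^j$ times the lattice into $\varepsilon^{j+1}$ times the lattice for every $j$. It acts on $S$ as $\partial$, which would force $\partial^js\to0$.

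If $\widetilde f$ had no pole, then $\widetilde Q\in\widehat O$. The polynomial lattice of $\widetilde S$ would then span an $\widehat O$-lattice stable under every integral derivation, contradicting $(\star)$ and equation 7. Hence $\widetilde f=\varepsilon^{-\widetilde e}(\widetilde\nu+O(\varepsilon))$, with $\widetilde e\ge1$ and a constant vector $\widetilde\nu\ne0$. We must have

$$\langle\nu,dg\rangle\wedge\langle\widetilde\nu,d\widetilde g\rangle=0.\tag{9}$$

Otherwise an integral derivation would satisfy $D\widetilde Q=0$ and $DQ=\varepsilon^{-e}$, again contradicting $(\star)$.

Apply equation 9 to the standard basis vectors. This gives $dg_i=h_i\,d\ell_i$, where the $\ell_i$ are independent linear forms in $\widetilde g$. Differentiating gives $dh_i\wedge d\ell_i=0$. For $\nu=(1,\dots,1)$ we get $\sum_ih_i\,d\ell_i=h\,d\ell_0$ with another linear form $\ell_0$. Each $h_i/h$ is therefore a nonzero constant. Then $dh\wedge d\ell_1=dh\wedge d\ell_2=0$, so $h$ is constant and $g$ is an affine function of $\widetilde g$.

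By the symmetries noted in Step 2, $\widetilde f=A_1f+b_1$ and $\widetilde g=A_2g+b_2$ with $A_1,A_2$ invertible. Now $\widetilde\nu=A_1\nu$, and equation 9 makes every $\nu$ an eigenvector of $A_2^\top A_1$. Thus $\widetilde Q$ is dual to $Q$, a contradiction.

**Step 6: conclusion.** All simple subquotients of $M$ are Fuchsian at $0$ and $\infty$, so $M$ is too. In a fixed basis, the coordinates of the vectors $(t\partial)^j\psi$ therefore have poles of bounded order at these two points. By Step 1, the same holds at every other point. Poles occur only in a fixed finite set, determined by the coordinates of $\psi$ and the matrix of $\partial$.

Rational functions with such bounds form a finite-dimensional space over $\mathbb C$. Hence $p(t\partial)\psi=0$ for a nonzero polynomial $p$. This is an equation with constant coefficients in the variable $\log t$, so $\psi$ is a power sum. □

## C PROOF OF THE IDENTIFIABILITY RESULT

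**Reduction to analytic cells.** Collect all memberships, positions and background factors of both models into a vector in $\mathbb R^P$, and replace $\mu$ by the law of this vector. All these functions become coordinates. First partition the space according to which memberships are positive.

On each part, proceed through the dimensions $j=0,\dots,P$. At stage $j$, remove a countable union of $j$-dimensional real-analytic submanifolds with the largest remaining mass. The supremum is attained by a union along a maximizing sequence. This writes $\mu$ as a countable sum of nonzero restrictions $\mu_i$, called *cells*. Each cell has a fixed set of active channels and is carried by a connected analytic submanifold $X_i$. It gives zero mass to all analytic submanifolds of smaller dimension.

The zero set of a nonzero analytic function on a connected open subset of $X_i$ is covered by countably many such submanifolds. It is therefore $\mu_i$-null. By (A1) and Sard's theorem, each active position is a submersion somewhere on $X_i$, and hence $\mu_i$-almost everywhere.

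Fix two cells $i,j$, possibly equal, and consider the channels active on both. Choose base points in the supports of $\mu_i,\mu_j$ at which these channels have positive memberships, submersive positions and nonzero distances. Almost every pair qualifies. Each channel then defines a geometry $Q$, and we put $\psi_k(t)=\phi_k(\sqrt t)$. By (A3) and analytic continuation, no germ of $\psi_k$ is a power sum.

The identity $\Lambda=\widetilde\Lambda$, with inactive channels omitted, holds almost everywhere on the product of the cells. Apply the statement about zero sets first in $y$ and then in $x$. The identity then holds throughout a neighbourhood of the base point in $X_i\times X_j$, so Appendix B applies. Any affine relation between coordinates that holds near a base point holds on its whole connected manifold.

**Matching the channels.** Let channel $k$ be active on both cells. Its coefficient $a_k(x)a_k(y)$ is a unit of $R$. By Theorem B.1, some other channel active on both cells is dual to it. By (A2), that channel belongs to the second model. It is also the only channel of that model, active on cell $i$, whose position there is an invertible affine image of $f_k$.

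Taking $i=j$ and arguing in both directions gives a bijection $\pi_i$ between the channels active on cell $i$. Taking $i\ne j$ gives $\pi_i(k)=\pi_j(k)$ whenever both are defined, and likewise for the inverses. These maps therefore combine into one bijection, which we relabel as the identity. Thus $K=\widetilde K$, $d_k=\widetilde d_k$, and $\Omega_k=\widetilde\Omega_k$ up to null sets.

Fix a channel and drop its index. On any two cells where it is active,

$$a(x)a(y)\psi(Q)-\widetilde a(x)\widetilde a(y)\widetilde\psi(\widetilde Q)\in\mathcal R,\tag{10}$$

where $\mathcal R$ is the set of possible right-hand sides of equation 5. This set is an $R$-module, and it is stable under derivations with coefficients in $R$.

**Within one cell.** Take $i=j$. Both affine relations in the definition of duality extend to $X_i$, so they coincide. Hence $\widetilde f=T_i\circ f$ for a similarity $T_i$ with ratio $s_i$. With $u=a/\widetilde a$, equation 10 becomes

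$$u(x)u(y)\psi(Q)-\widetilde\psi(s_i^2Q)\in\mathcal R.$$

Suppose $u$ is not constant near $x_0$. Then $Du\ne0$ for some $D$ among the derivations $\partial_\zeta$ and the rotations $J$ of Appendix A, all of which kill $Q$. Applying it gives $u(y)(Du)\psi(Q)\in\mathcal R$. The factor $Du$ has degree at most one in $\mathcal M_X[n]$, so it is nondegenerate. Theorem B.1 now contradicts (A3).

Therefore $\widetilde a=c_ia$ on $X_i$, for a constant $c_i>0$. Applying Theorem B.1 to equation 10 shows that

$$\psi(t)-c_i^2\widetilde\psi(s_i^2t)\quad\text{is a power sum.}\tag{11}$$

**Between cells.** For $i\ne j$, equation 10 now reads $\psi(Q)-c_ic_j\widetilde\psi(\widetilde Q)\in\mathcal R$. If $dQ\wedge d\widetilde Q\ne0$, the derivation of Lemma A.3(b) gives $(VQ)\psi'(Q)\in\mathcal R$. Then $\psi'$ is a power sum, and so is $\psi$, contradicting (A3). Hence Lemma A.3(a) applies and $T_i=T_j$. By equation 11, $(c_i^2-c_j^2)\widetilde\psi$ is a power sum, so $c_i=c_j$.

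This proves the general statement of Theorem 3.1. For decaying profiles, the power sum in equation 11 is bounded and tends to zero, so it vanishes. The channels then agree, and subtracting them shows that the backgrounds agree. □

## D ACE AND RECOVERY FROM A SPARSE GRAPH

**Proof of Corollary 4.1.** The vector $\operatorname{clr}\mathbf z$ has a density on the sum-zero hyperplane. Each $f_k$ is its image under a linear map onto a space of dimension $K-2\ge2$, which gives (A1). The kernel of this map is spanned by $\mathbf e_k-\mathbf 1/K$. These kernels are distinct, so an invertible affine relation between two positions holds on at most a proper affine subspace. This gives (A2). The profile is decaying, so Theorem 3.1 applies.

If the competitor is also ACE, then $c_k^2e^{-s_kr}=e^{-r}$, so $c_k=1$. Thus $e^{\widetilde\gamma}\widetilde z_k=e^\gamma z_k$ for every $k$. Summing over $k$ gives $\widetilde\gamma=\gamma$, and then $\widetilde{\mathbf z}=\mathbf z$. □

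**Proof of Theorem 4.2.** Let $\mathbf P$ hold the true edge probabilities, which lie between two positive multiples of $\rho$. Diagonal entries are set to zero and are negligible below. For $0<\delta\le1$, Bernstein's inequality and a union bound give

$$\mathbb P\big(\|\mathbf Y-\mathbf P\|_\square>\delta\rho\big)\le2\cdot4^N e^{-c\delta^2\rho N^2}.$$

This is summable because $N\rho\to\infty$. Almost surely, then, $\|\mathbf Y-\mathbf P\|_\square=o(\rho)$ and the empirical law of the true parameters tends to $\mu$. Fix such an outcome. The objective in equation 2 tends to zero at the truth, and hence at the minimizer. In particular, $\|\mathbf P-\widehat{\mathbf P}\|_\square=o(\rho)$. Also, $|E|$ has order $\rho N^2$.

Every subsequence has a further subsequence along which the fitted model converges in $\mathcal C$, $\rho$ converges to some $\rho_\infty$, and the empirical law of the pairs $(\theta_i,\widehat\theta_i)$ converges to a law $\Gamma$. Denote the limit model by tildes. The second term of equation 2 ensures that $\Gamma$ couples $\mu$ and $\widetilde\mu$.

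For any matrix $\mathbf A$ and vectors $h,h'$,

$$N^{-2}\Big|\sum_{i,j}A_{ij}h_ih'_j\Big|\le4\|\mathbf A\|_\square\|h\|_\infty\|h'\|_\infty.\tag{12}$$

Apply this to $(\mathbf P-\widehat{\mathbf P})/\rho$, with $h,h'$ given by continuous functions of $(\theta_i,\widehat\theta_i)$. The kernels converge uniformly, so

$$\iint\Big(\frac{\Lambda}{1+\rho_\infty\Lambda}-\frac{\widetilde\Lambda}{1+\rho_\infty\widetilde\Lambda}\Big)\,h\otimes h'\,d\Gamma\,d\Gamma=0.$$

Hence $\Lambda=\widetilde\Lambda$ almost everywhere under $\Gamma\otimes\Gamma$. Theorem 3.1 gives $\widetilde K=K$ and, after relabelling, $\widetilde{\boldsymbol\omega}=\boldsymbol\omega$ almost everywhere.

The explanation error therefore converges uniformly to a continuous function $G=\|\widetilde{\boldsymbol\omega}-\boldsymbol\omega\|_1$ with integral zero. It follows that $\sum P_{ij}G_{ij}=o(\rho N^2)$. By the Stone–Weierstrass theorem, $G$ is a uniform limit of finite sums of products. Equation 12 then gives $\sum(Y_{ij}-P_{ij})G_{ij}=o(\rho N^2)$. The mean error over $E$ thus tends to zero along the further subsequence. Since the original subsequence was arbitrary, both claims follow. □

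## E COUNTEREXAMPLES

**Proof of Proposition 4.3(a).** On $[0,1]$, take $a_1=a_2=1$, $f_1(x)=x$ and $f_2(x)=x+x^2$. For $x<y$, we have $\lambda_k(x,y)=u_k(x)v_k(y)$, where $u_k=e^{f_k}$ and $v_k=e^{-f_k}$. Rotate both $(u_1,u_2)$ and $(v_1,v_2)$ by the same small angle $\alpha$, and put

$$\widetilde a_k=\sqrt{\widetilde u_k\widetilde v_k},\qquad \widetilde f_k=\tfrac12\log(\widetilde u_k/\widetilde v_k).$$

For small $\alpha$, the new positions are analytic, and their derivatives are positive with a nonconstant ratio. They therefore have densities and satisfy (A2). The rotation preserves $\Lambda(x,y)=\langle u(x),v(y)\rangle$ for $x<y$. However,

$$\widetilde\lambda_1=\lambda_1+\alpha\big(u_2(x)v_1(y)+u_1(x)v_2(y)\big)+O(\alpha^2),$$

which differs from both original channels for small $\alpha\neq0$. □

**Proof of Proposition 4.3(b).** Let $\Omega$ consist of two copies of the unit disc with uniform measure, and let $A=\operatorname{diag}(2,1)$. Put $f_1(x)=x$ on both copies. Put $f_2(x)=Ax$ on the first and $f_2(x)=-A^{-1}x$ on the second. No similarity relates these positions on a set of positive measure.

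With $a_k=e^{\|f_k\|^2}$, the channels are $\lambda_k=e^{2\langle f_k(x),f_k(y)\rangle}$. Between the copies they equal $e^{2\langle x,y\rangle}$ and $e^{-2\langle x,y\rangle}$. Now negate both positions on the second copy. This preserves the channels within each copy and exchanges them between the copies. The odds are unchanged, and no single relabelling matches the channels. □

**Proof of Proposition 4.3(c).** With $\widetilde f=f/\|f\|^2$,

$$\|f(x)-f(y)\|=\|f(x)\|\,\|f(y)\|\,\|\widetilde f(x)-\widetilde f(y)\|.$$

For $\phi(r)=r^{-s}$, take $\widetilde a=a\|f\|^{-s}$. A general real power sum satisfies $\phi(tr)=\sum_j\chi_j(t)\phi_j(r)$ for finitely many real power sums $\chi_j,\phi_j$. Each kernel $\chi_j(\|f(x)\|\,\|f(y)\|)$ is symmetric and has finite rank, so it is a real combination of kernels $h\otimes h$. With $w=1+|h|$,

$$2\,h\otimes h=(w+h)\otimes(w+h)+(w-h)\otimes(w-h)-2\,w\otimes w.$$

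All factors on the right are positive. Absorbing them into the memberships, and the coefficients into the profiles, gives the required channels. □
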